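# Safe Policy Learning Under Masked Gradient Conflicts: Impossibility and Global Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone-Constrained Policy Optimization (CCPO) seeks a safe, high-return policy without a dual variable or a risk budget. It weights the task and risk gradients according to their angle and norms. We ask whether this information suffices to find the best safe policy, and show that for softmax policies it does not. Consider any rule with bounded steps that gives the task gradient a nonvanishing share of the weight on some open set of angles and norm ratios. There is a deterministic Markov decision process with a zero-risk policy on which this rule, started from the uniform policy with exact gradients, stays near maximal risk forever. The result covers CCPO and dynamic barrier gradient descent. It extends to natural gradients, and it persists for exponentially many iterations under an entropy bonus. We then prove that a logarithmic barrier on the task objective removes the obstruction with no change to the CCPO update. Under a coverage condition, every iterate after $\tilde O(\epsilon^{-5})$ steps is within $\epsilon$ of the best safe policy in both return and risk. This holds although the two objectives have spurious joint local optima.

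## I. Introduction

Persistent safety leads to a lexicographic problem in reinforcement learning (RL). The risk of a future violation should be as small as possible, and the return should be maximal among the policies of least risk. Standard constrained methods fit this problem poorly, because a zero-risk constraint cannot be strictly satisfied and a sufficient penalty weight is not known in advance.

Hao, Liu, and Xu [1] recently proposed a geometric alternative. They measure risk by the Constraint Aggregation Function (CAF), a discounted sum of violations with survival weights. Their algorithm, CCPO, adds the task and risk gradients when the two agree and takes a jointly improving step when they conflict. It gives up return only when they are almost opposite. The authors prove near-minimal risk and approximate stationarity, provided that the iterates stay in a compact parameter set on which the risk is gradient dominated.

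This design presumes that an unresolved trade-off between safety and return eventually shows up as an angle between two gradients. Compactness leaves that premise untested, since a softmax policy can eliminate an unsafe action only by sending parameters to infinity. We therefore ask: *can a rule that arbitrates by the geometry of two gradients find the best safe policy?*

### A. Related Work

Gradient surgery [2] and bisector descent [3] target Pareto stationarity without ranking the objectives. Dynamic barrier gradient descent [4] does impose a priority, and Cao et al. [5] prove that it makes the lower-level gradient and a joint stationarity residual small. Our lower bound shows that such guarantees can coexist with nearly maximal risk.

Global guarantees for cumulative-cost constraints use the constraint value, either to switch updates [6], [7] or to drive a multiplier [8]. Lexicographic policy gradient [9] also uses multipliers, and the barrier method of [10] requires a strictly feasible policy. For reachability-type risks, the actor–critic analyses in [11], [12] give local convergence, while feasible region iteration [13] relies on separate region and policy updates.

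For a single objective, softmax policy gradient converges globally [14] at rate $O(1/k)$ [15], although its plateaus can be exponentially long [16]. The failure studied here is permanent, and it occurs on problems that risk descent alone solves.

The closest works are [1] and the log-barrier analysis of Agarwal et al. [14, Thm. 5.2]. From [14] we take the barrier and the idea of turning a small gradient into an upper bound on every advantage. That argument does not settle our problem, because the return and the CAF weight states differently and the multiplier implicit in CCPO is unbounded.

### B. Summary of Results

First, we prove an impossibility theorem for a broad class of gradient-combination rules (Theorem 1). States of arbitrarily small total probability can dictate the angle and norm ratio forever, hiding a conflict at the state that carries almost all of the risk. Consequently, no scale-free rule solves all problems (Corollary 1).

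Second, we show that with a barrier on the task objective, joint stationarity and small excess risk imply global near-optimality, uniformly in the multiplier (Theorem 2).

Third, we prove that the unchanged CCPO update then reaches and retains global $\epsilon$-optimality in both objectives (Theorem 3). Neither compactness nor gradient domination is assumed. To our knowledge, this is the first global return guarantee for gradient manipulation with a survival-weighted risk.

Section II fixes the setting, and Sections III and IV state the negative and positive results. Section V gives two small examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Safe Reinforcement Learning and the CCPO Update

### A. Preliminaries: Notation and Problem Setup

Consider a finite Markov decision process (MDP) with action sets $\mathcal U(x)$, initial distribution $\rho$, discount factor $\gamma\in(0,1)$, and rewards $|r|\le r_{\max}$. Our counterexamples are deterministic, as in [1], while the positive results allow stochastic transitions. Let $p$ be the number of state–action pairs, $T=1/(1-\gamma)$, and $D=1+2r_{\max}T$.

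The unsafety $s(x)\in[0,1)$ vanishes exactly on safe states. With survival weights $w_t=\prod_{j<t}(1-s(x_j))$, the return and the policy-level CAF are

$$J=\mathbb E\sum_{t\ge0}\gamma^t r(x_t,u_t),\qquad \mathcal R=\mathbb E\sum_{t\ge0}\gamma^t w_t s(x_t)\in[0,1].\tag{1}$$

**Definition 1 (Best safe policy).** Let $\mathcal R^\star$ be the least risk of a stationary policy. A *best safe policy* $\pi^\circ$ maximizes $J$ among stationary policies of risk $\mathcal R^\star$. Its return is $J^\circ$, and $\delta=\mathcal R-\mathcal R^\star$ denotes excess risk.

Let $F(x)$ be the CAF from state $x$. Write $A_{\rm task}$ for the usual advantage, and let

$$A_{\rm risk}(x,u)=F(x)-s(x)-\gamma(1-s(x))\,\mathbb E[F(x')\mid x,u].$$

Then $|A_{\rm task}|\le D$ and $|A_{\rm risk}|\le1$. Define the occupancies

$$d(x)=\sum_t\gamma^t\Pr(x_t=x),\qquad m(x)=\sum_t\gamma^t\,\mathbb E[w_t\mathbf 1\{x_t=x\}].$$

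We use softmax policies $\pi_\theta(u|x)\propto e^{\theta(x,u)}$, exact gradients, and $\theta_0=0$. The policy gradient formula gives

$$\frac{\partial J}{\partial\theta(x,u)}=d(x)\pi(u|x)A_{\rm task}(x,u),\qquad -\frac{\partial\mathcal R}{\partial\theta(x,u)}=m(x)\pi(u|x)A_{\rm risk}(x,u).\tag{2}$$

Let $d^\circ,m^\circ$ be the occupancies of $\pi^\circ$. Telescoping along its trajectories, as in the performance-difference lemma [17], yields

$$J^\circ-J=\sum_{x,u}d^\circ\pi^\circ A_{\rm task},\qquad \delta=\sum_{x,u}m^\circ\pi^\circ A_{\rm risk}.\tag{3}$$

Finally, $1-w_t=\sum_{j<t}w_js(x_j)$ implies

$$\rho\le m\le d,\qquad \sum_x d(x)=T,\qquad \sum_x\bigl(d(x)-m(x)\bigr)=\gamma T\mathcal R.\tag{4}$$

### B. The CCPO Update

Let $g_{\rm task}$ be the gradient of the task objective, which is $J$ unless stated otherwise, and let $g_{\rm risk}=-\nabla\mathcal R$. Denote their norms by $a,b$, their angle by $\psi$, and put $\chi=\cos\psi$.

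CCPO [1, Alg. 1] sets $\theta_{k+1}=\theta_k+\eta g$. If $a,b\le\varepsilon_{\rm proj}$, then $g=0$. If exactly one norm exceeds $\varepsilon_{\rm proj}$, then $g$ is the corresponding gradient; these are the *task-only* and *risk-only* branches. Otherwise there are three cases.

- *Non-conflict:* if $\chi\ge0$, then $g=g_{\rm task}+\lambda g_{\rm risk}$ for a fixed $\lambda>0$.
- *Fallback:* if $\chi<0$ and $\sin\psi<\varepsilon_{\rm ang}$, then $g=g_{\rm risk}$.
- *Cone:* in the remaining case, $g$ is the weighted sum of projected gradients defined in [1], which simplifies to

$$g=\frac{1-\chi}{a+b}\,(b\,g_{\rm task}+a\,g_{\rm risk}).\tag{5}$$

The cone direction satisfies

$$\langle g_{\rm task},g\rangle=\frac{a^2b\sin^2\psi}{a+b},\qquad \langle g_{\rm risk},g\rangle=\frac{ab^2\sin^2\psi}{a+b},\qquad \|g\|\le\frac{2ab\sin\psi}{a+b}.\tag{6}$$

In particular, $\|g\|^2\le4\langle g_{\rm task},g\rangle$ and $\|g\|\le a+b$.

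## III. Masked Conflicts: An Impossibility Theorem

### A. Responsive Combination Rules

Call $(\chi,a/b)$ the *shape* of the gradient pair. We consider updates

$$\theta_{k+1}=\theta_k+\alpha_k g_{\rm task}+\beta_k g_{\rm risk},\qquad \alpha_k,\beta_k\ge0.\tag{7}$$

The coefficients may depend on the whole history and on the MDP.

**Definition 2 (Responsive rule).** Let $\mathcal O\subset(-1,1)\times(0,\infty)$ be nonempty and open, and let $M,\bar\eta>0$. A rule is *$(\mathcal O,M,\bar\eta)$-responsive* if $\beta_k\le M\alpha_k$ whenever the shape lies in $\mathcal O$, and if every step satisfies

$$\|\theta_{k+1}-\theta_k\|\le\bar\eta\,(1+a_k+b_k).\tag{8}$$

It has *bounded coefficients* if, in addition, $\alpha_k+\beta_k\le\bar\eta$.

For all values of its two tolerances, CCPO is responsive with bounded coefficients: take $\mathcal O=\{\chi>0,\ a/b>1\}$, $M=\lambda$, and $\bar\eta\ge\eta\max\{2,1+\lambda\}$.

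Dynamic barrier descent [4], [5] uses a bounded step $\alpha_k$ and

$$\beta_k/\alpha_k=\max\{0,(\phi_k-\langle g_{\rm task},g_{\rm risk}\rangle)/b^2\},\qquad 0\le\phi_k\le Mb^2.$$

It is therefore responsive on $\{\chi>0\}$. Condition (8) also admits normalized steps. Rules that raise a multiplier without bound, or that switch to pure risk descent according to the risk value, are not covered.

### B. Why Saturated States Control the Shape

Let $q(z)=1/(1+e^{-z})$ and $h=q(1-q)$. At a state with two actions, the log-odds follow a recursion of the form $z\leftarrow z+vh(z)$. The next lemma makes this recursion almost linear.

**Lemma 1 (Linearizing coordinate).** Let $\varphi(z)=2z+2\sinh z$ and $\Psi=\varphi'\circ\varphi^{-1}$. Then $h(z)=1/\Psi(\varphi(z))$, the function $\Psi$ is 1-Lipschitz, and $|y|/2\le\Psi(y)\le4+|y|$. If $z'=z+vh(z)$, then

$$\varphi(z')-\varphi(z)=ve^{\xi'}\quad\text{for some }|\xi'|\le|z'-z|.$$

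*Proof.* We have $\varphi'=2+2\cosh z=1/h$ and $|\varphi''/\varphi'|=|\tanh(z/2)|\le1$. Hence $\Psi$ and $\log\varphi'$ are 1-Lipschitz. The bounds on $\Psi$ follow from $\Psi(0)=4$ and $|\varphi|\le2\varphi'$. The last claim follows from the mean value theorem. ∎

Suppose a state contributes $Bcq(z)$ to $J$ and $B(1-q(z))$ to $\mathcal R$. Once $z$ is large, its risk derivative $Bh(z)$ is approximately $1/\bigl(2\sum_j(c\alpha_j+\beta_j)\bigr)$. The importance $B$ of the state has canceled. Saturated states thus influence the shape through their number, however little probability they carry.

### C. The Impossibility Theorem

The *natural* version of (7) uses the directions $A_{\rm task}$ and $(m/d)A_{\rm risk}$. It measures their shape in the Fisher inner product $\sum_x d(x)\operatorname{Cov}_{\pi(\cdot|x)}(\cdot,\cdot)$.

**Theorem 1 (Permanent masking).** Fix $\mathcal O,M,\bar\eta$ and $\gamma,\sigma,\epsilon\in(0,1)$.

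(a) There is a deterministic MDP with $\mathcal R^\star=0$, and with $\mathcal R\le\gamma\sigma$ for every policy, on which every $(\mathcal O,M,\bar\eta)$-responsive rule satisfies

$$\mathcal R(\theta_k)\ge(1-\epsilon)\gamma\sigma\qquad\text{for all }k\ge0.\tag{9}$$

(b) The same holds, on another MDP, for natural responsive rules with bounded coefficients.

(c) Add the entropy bonus $\tau_e\,\mathbb E\sum_t\gamma^t\operatorname{Ent}(\pi(\cdot|x_t))$ to the task objective. On the MDP of (a), responsive rules with bounded coefficients still satisfy the bound in (9) whenever $k+2\le e^{c/\tau_e}$. The constant $c>0$ does not depend on $\tau_e$.

Appendix A contains the proof. The MDP has one important state and many rare decoys. Whenever the accumulated risk weight exceeds a fixed multiple of the accumulated task weight, the decoys place the shape in $\mathcal O$. The rule then adds more task weight, and the important state never turns toward its safe action.

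The level $\gamma\sigma$ can be arbitrarily close to one. For fixed $\lambda$, a single MDP defeats CCPO for all tolerances and all step sizes below a given bound. This is consistent with [1, Thm. 3], whose benchmark is the least risk on a compact set assumed to contain the iterates.

Call a rule satisfying (8) *scale-free* if its coefficients are functions of the shape, are continuous on a dense open set $\Omega$ of shapes, and give the plain step $\eta g_{\rm risk}$ wherever $\alpha=0$. CCPO with $\varepsilon_{\rm proj}=0$ is an example.

**Corollary 1 (No scale-free rule is globally correct).** For every scale-free rule there is a deterministic MDP with $\mathcal R^\star=0$ on which $(J(\theta_k),\mathcal R(\theta_k))$ does not converge to $(J^\circ,0)$.

*Proof.* If $\alpha>0$ somewhere in $\Omega$, continuity makes the rule responsive, and Theorem 1 applies.

Otherwise, take one decision state with two safe actions and one unsafe action. Let $\theta_k$ be the iterates of plain risk descent. They do not depend on the rewards $r\in\mathbb R^3$, and they give the two safe actions equal probability.

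For each $k$, the map $r\mapsto g_{\rm task}(\theta_k)$ is linear onto the plane of zero-sum vectors. Off the line spanned by $g_{\rm risk}(\theta_k)\ne0$, the map from this plane to shapes is a local homeomorphism. The rewards whose $k$th shape lies in $\Omega$ therefore form a dense open set.

By Baire's theorem, some $r$ lies in all these sets and pays the two safe actions differently. For this $r$ the rule follows $\theta_k$. If its risk tends to zero, its return tends to the average of the two safe returns, which is below $J^\circ$. ∎

## IV. Global Finite-Step Guarantees With a Task Barrier

Masking relies on the task gradient vanishing as the policy saturates. We prevent this by using the task objective

$$J_\tau(\theta)=J(\theta)+\tau\sum_{x,u}\log\pi_\theta(u|x)\le J(\theta).\tag{10}$$

In this section $g_{\rm task}=\nabla J_\tau$. The risk objective and all branches of CCPO are unchanged.

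### A. From Joint Stationarity to Global Optimality

Let $F^\star$ be the statewise minimal CAF, and define

$$\operatorname{gap}(x,u)=s(x)+\gamma(1-s(x))\,\mathbb E[F^\star(x')\mid x,u]-F^\star(x)\in[0,1].$$

Telescoping gives

$$\delta=\mathbb E\sum_t\gamma^tw_t\operatorname{gap}(x_t,u_t)=\sum_{x,u}m\,\pi\operatorname{gap}.\tag{11}$$

Let $\Gamma$ be the least positive gap, with $\Gamma=1$ if there is none.

**Assumption 1 (Coverage).** For some finite $C$, one of the following holds.

(a) $\mathcal R^\star=0$ and $d^\circ\le C\rho$. In this case put $C_\star=C(p+TD)$.

(b) $\rho(x)\ge T/C$ for all $x$. In this case put $C_\star=4Cp+2C^2D/\Gamma$.

Case (a) is the distribution-mismatch condition of [14], applied to a zero-risk policy. It holds for the MDPs of Theorem 1. Case (b) allows initial states from which violations are unavoidable.

**Theorem 2 (Global certificate).** Suppose Assumption 1 holds and $0<\tau\le1/p$. If some $\mu\ge0$ satisfies

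$$\|g_{\rm task}+\mu g_{\rm risk}\|\le\tau/2,\tag{12}$$

then

$$\mu\delta\le C_\star,\qquad J^\circ-J\le C_\star(\tau+\delta).\tag{13}$$

Appendix B contains the proof. The first inequality controls the multiplier, and the second does not depend on it. Section V-B shows that the term in $\delta$ is necessary.

### B. Entry Into and Retention of the Optimal Region

Let $\bar\lambda=\max\{1,\lambda\}$, $\underline\lambda=\min\{1,\lambda\}$, $G=3TD$, and $W=8C_\star$. For $\tau,\nu\in(0,1)$, set

$$\begin{gathered}T_1=1+\lceil T\log(2T^3/\nu)\rceil,\qquad L=3DT^2+2WT_1^2,\qquad \eta=\frac1{4\bar\lambda L},\\ \varepsilon_{\rm proj}=\frac{\tau\nu}{8W},\qquad \varepsilon_{\rm ang}=\frac{\tau}{2G},\qquad \ell=\log\frac{4TG}{\tau\varepsilon_{\rm proj}}.\end{gathered}\tag{14}$$

**Theorem 3 (Global finite-step guarantee).** Suppose Assumption 1 holds, and let $\epsilon\in(0,1]$. Choose $\tau,\nu$ so that

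$$C_\star(\tau+2\nu)+\tau(p\ell+1)\le\epsilon,\qquad 12\bar\lambda T_1^2\nu\le\tau.\tag{15}$$

Then CCPO with task objective (10) and parameters (14) satisfies

$$\mathcal R(\theta_k)\le\mathcal R^\star+2\nu\le\mathcal R^\star+\epsilon,\qquad J(\theta_k)\ge J^\circ-\epsilon$$

for every

$$k\ge k_\star=\frac{16W\log(2/\nu)}{\eta\,\underline\lambda\,\tau\,\varepsilon_{\rm proj}\,\varepsilon_{\rm ang}^2}.\tag{16}$$

The proof, in Appendix C, uses the potential $J_\tau-W\log(\delta+\nu)$. Its gradient contains a multiplier that grows like $1/\delta$, and Theorem 2 shows that this growth pays for every fallback step. The algorithm itself never evaluates $\delta$.

Since $\ell$ and $T_1/T$ are logarithmic, for fixed $\lambda$ condition (15) holds with $\tau=\tilde\Theta(\epsilon/C_\star)$ and $\nu=\tilde\Theta(\tau/T^2)$. Hence

$$k_\star=\tilde O\bigl(C_\star^8T^6D^2\epsilon^{-5}\bigr).$$

For comparison, the stationarity bound in [1, Thm. 3] scales as $\epsilon^{-6}$ when both tolerances equal $\epsilon$ and its gradient-domination constant is fixed. On the MDP of Theorem 1(a), the barrier succeeds in polynomially many steps, whereas an entropy coefficient of order $\epsilon$ leaves CCPO unsafe for $e^{\Omega(1/\epsilon)}$ steps.

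## V. Analytical Examples

### A. A Masked Conflict With Three Actions

CCPO can fail on a very small problem. Let $\varsigma\in(0,\gamma)$. Take one decision state with action risks $\varsigma(0,\tfrac14,1)$ and rewards $\lambda(0,\,6+\varsigma/4,\,\varsigma)$, and run CCPO on $J$ with $\varepsilon_{\rm proj}=0$.

Writing $\pi_2$ for the probability of the second action, we have $g_{\rm task}+\lambda g_{\rm risk}=6\lambda\nabla\pi_2$. At the policy $(\frac{1-q}2,q,\frac{1-q}2)$,

$$\nabla\pi_2=q(1-q)\left(-\tfrac12,1,-\tfrac12\right),\qquad g_{\rm risk}=\tfrac{\varsigma(1-q)}8\,(2-q,\ 2q,\ -2-q).$$

Therefore

$$\langle g_{\rm task},g_{\rm risk}\rangle=\tfrac{\lambda\varsigma(1-q)^2}{32}\left[72q^2-\varsigma(4+3q^2)\right]>0\qquad\text{for }q\ge\tfrac13.$$

By induction, for any $\eta>0$, the policy keeps this form and $q$ increases to one. CCPO never detects a conflict. Its risk converges to $\varsigma/4$, although the first action has risk zero.

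### B. A Spurious Joint Local Optimum

Fix any $\gamma,\sigma\in(0,1)$. At $x_1$, the agent either moves to a safe sink or receives $r_1$ and moves to $x_2$. At $x_2$, it either moves to the sink or receives $r_2$ and visits a state of unsafety $\sigma$, which returns to $x_2$. All other rewards are zero. Let $\rho$ put mass $1/2$ on the sink and the rest on $x_1,x_2$, with $\rho(x_1)=N\rho(x_2)$.

Consider the policy that exits at $x_1$ and loops at $x_2$. It has

$$F(x_2)=\frac{\gamma\sigma}{1-\gamma^2(1-\sigma)},\qquad \bar w:=\frac{m(x_2)}{d(x_2)}=\frac{1-\gamma^2}{1-\gamma^2(1-\sigma)}<1.$$

Choose $\mu=3/F(x_2)$, $r_1=\gamma(1-\bar w)$, and $r_2=(1-\gamma^2)(1+2\bar w)$. For the unused actions, $A_{\rm task}+\mu(m/d)A_{\rm risk}$ equals $\gamma(\bar w-1)<0$ at $x_1$ and $\bar w-1<0$ at $x_2$. The policy is thus a strict local maximizer of $J-\mu\mathcal R$ over the policy simplex. It is also the limit, as $\tau\downarrow0$, of interior local maximizers of $J_\tau-\mu\mathcal R$, which satisfy (12).

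The best safe policy collects $r_1$ and then exits. Hence

$$J^\circ-J=\rho(x_2)\bigl[N\gamma(1-\bar w)-1-2\bar w\bigr],\qquad \delta=\rho(x_2)F(x_2).$$

For large $N$ we may take $C=1+\gamma N$, and then $J^\circ-J=\Omega(C\delta)$. So for every positive unsafety level, a joint local optimum can be both riskier and less rewarding than a safe policy.

## VI. Conclusion

The angle and norm ratio of two policy gradients do not reliably reveal a safety conflict. Negligible states can control both quantities indefinitely, in Euclidean and in Fisher geometry. A logarithmic task barrier removes this failure and makes CCPO globally near-optimal despite spurious local optima. Our results concern tabular softmax policies with exact gradients. We have not optimized the exponents in (16), and sampled gradients and function approximation remain open.

## Appendix A: Proof of Theorem 1

Write $\varsigma=\gamma\sigma$. Steps 1–4 prove (a) while carrying the entropy coefficient, which is zero in that case. Steps 5 and 6 prove (c) and (b).

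*Step 1: Fix a target shape.* Choose $(\chi_0,\varrho)\in\mathcal O$ and put $c_\pm=\varrho\bigl(\chi_0\pm\sqrt{1-\chi_0^2}\bigr)$. The pair $(c_+,c_-,0)$, $(1,1,0)$ has shape $(\chi_0,\varrho)$. By continuity, there is $\zeta\in(0,\frac12]$ with $4\zeta\le c_+-c_-$ such that the pair

$$(c'_+/\kappa_+,\ c'_-/\kappa_-,\ e_1),\qquad(1/\kappa_+,\ 1/\kappa_-,\ e_2)\tag{17}$$

has shape in $\mathcal O$ whenever $|c'_\pm-c_\pm|$, $|\kappa_\pm-1|$, $|e_1|$, and $|e_2|$ are at most $\zeta$. Set

$$\bar c=1+\max|c_\pm|,\qquad K=\max\{M,12\bar c/\zeta\},\qquad c_0=25K.$$

Choose an integer $N$ so large that

$$\xi:=2\bar\eta\sqrt{2/N}\le\frac{\zeta}{8\bar c},\qquad \frac{208K}{\sqrt N}\le\zeta.$$

*Step 2: Construct the MDP.* A safe action leads to an absorbing safe sink. An unsafe action leads to a state of unsafety $\sigma$ and then to the sink, so its risk is $\varsigma$. These two states each have one action and zero reward. The decision states are safe and are as follows.

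- The *gate* has initial mass $1-\epsilon/2$. It has one safe action of reward $0$ and $n$ unsafe actions of reward $c_0\varsigma$.
- There are $N$ *decoys* of each type $\pm$, each of mass $\epsilon/(8N)$. A decoy has one safe action of reward $c_\pm\varsigma$ and one unsafe action of reward $0$.

The sink receives the remaining mass $\epsilon/4$. Put $B_0=(1-\epsilon/2)\varsigma$ and $B=\epsilon\varsigma/(8N)$. Choose $n\ge4B_0/B$, which implies $n\ge4/\epsilon$.

Updates preserve the symmetry among decoys of the same type and among the gate's unsafe actions. Let $z_\pm$ be the log-odds of the safe decoy action, initially $0$. Let $z_0$ be the log-odds of acting unsafely at the gate, initially $\log n$.

With $\omega=1+1/n$, the gradients in orthonormal coordinates are

$$\begin{aligned}g_{\rm risk}&=\bigl(\sqrt{2N}Bh(z_+),\ \sqrt{2N}Bh(z_-),\ -\sqrt\omega B_0h(z_0)\bigr),\\ g_{\rm task}&=\bigl(c'_+\sqrt{2N}Bh(z_+),\ c'_-\sqrt{2N}Bh(z_-),\ c'_0\sqrt\omega B_0h(z_0)\bigr),\end{aligned}\tag{18}$$

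where $c'_\pm=c_\pm-\tau_ez_\pm/\varsigma$ and $c'_0=c_0-\tau_e(z_0-\log n)/\varsigma$. The increments are

$$\Delta z_\pm=2B(c'_\pm\alpha_k+\beta_k)\,h(z_\pm),\qquad \Delta z_0=\omega B_0(c'_0\alpha_k-\beta_k)\,h(z_0).\tag{19}$$

Until Step 5, assume $|c'_i-c_i|\le\zeta$ for $i\in\{+,-,0\}$ at all times considered. This is automatic when $\tau_e=0$.

Put $\bar\alpha_k=2B\sum_{j<k}\alpha_j$ and $\bar\beta_k=2B\sum_{j<k}\beta_j$. We prove by induction that

$$\bar\beta_k\le2K\bar\alpha_k+1.\tag{20}$$

This holds at time $0$. Suppose that it holds through time $k$.

*Step 3: Control the gate and the decoys.* Let $Y=e^{z_0}$, so that $Yh(z_0)=q(z_0)^2$. When $Y_j\ge1$, we have $\omega q(z_0)^2\in[\frac14,2]$. Then $e^t\ge1+t$, (19), and $c_0'\ge24K$ give

$$Y_{j+1}-Y_j\ge B_0(6K\alpha_j-2\beta_j).$$

Summing and using (20) shows, successively for $j=0,\dots,k$, that

$$Y_j\ge n+\frac{B_0}{2B}(\bar\beta_j-3)\ge\frac n2+\frac{B_0}{2B}(\bar\beta_j+1)\ge1.\tag{21}$$

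Since $h(z_0)\le1/Y$, we obtain $B_0h(z_0)\le2B/(\bar\beta_j+1)$ at time $j$. Every coordinate of $g_{\rm risk}$ in (18) is therefore at most $1/\sqrt N$ in magnitude, and $a_j+b_j\le27\sqrt3K/\sqrt N\le1$.

By (8), steps $0,\dots,k$ have length at most $2\bar\eta$. The squared length of a step is at least $N(\Delta z_\pm)^2/2$, so $|\Delta z_\pm|\le\xi$. Let $y_\pm=\varphi(z_\pm)$ at time $k$. Summing the increments given by Lemma 1 yields

$$|y_\pm-\bar\beta_k|\le2\xi\bar\beta_k+3\bar c\,\bar\alpha_k.\tag{22}$$

*Step 4: Preserve the invariant.* Suppose first that $\bar\beta_k\le K\bar\alpha_k$. Then $|y_\pm|\le3K\bar\alpha_k$. By (19) and Lemma 1, the numbers $v_\pm=c'_\pm\Delta\bar\alpha+\Delta\bar\beta$ satisfy

$$|v_\pm|=|\Delta z_\pm|\,\Psi(y_\pm)\le\xi(4+3K\bar\alpha_k).$$

Since $c'_+-c'_-\ge2\zeta$,

$$\Delta\bar\beta=\frac{c'_+v_--c'_-v_+}{c'_+-c'_-}\le\frac{\bar c\,\xi}{\zeta}(4+3K\bar\alpha_k)\le1+K\bar\alpha_k.$$

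Thus (20) holds at time $k+1$.

Suppose instead that $\bar\beta_k>K\bar\alpha_k$. Then (22) gives $|y_\pm-\bar\beta_k|\le\zeta\bar\beta_k/2$. By Lemma 1, $\kappa_\pm=\Psi(y_\pm)/\Psi(\bar\beta_k)$ satisfies $|\kappa_\pm-1|\le\zeta$.

Divide both vectors in (18) by $\sqrt{2N}B/\Psi(\bar\beta_k)$. By (21) and $\Psi(\bar\beta_k)\le4(\bar\beta_k+1)$, the third coordinates are at most $8/\sqrt N$ and $208K/\sqrt N$ in magnitude. The pair now has the form (17), so its shape lies in $\mathcal O$. Responsiveness gives $\beta_k\le K\alpha_k$, and (20) again holds at time $k+1$.

It follows from (21) that

$$\mathcal R(\theta_k)\ge B_0q(z_0)\ge(1-\epsilon/2)(1-2/n)\varsigma\ge(1-\epsilon)\varsigma,$$

which proves (a).

*Step 5: Bound the entropy perturbation.* Assume bounded coefficients, and suppose $|c'_i-c_i|\le\zeta$ before time $k$. Each recursion in (19) then has the form $\Delta z=vh(z)$ with $|v|\le V:=52K\bar\eta$. By Lemma 1, at time $k$,

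$$e^{|z_i|}-1\le|\varphi(z_i)|\le\varphi(\log n)+kVe^{V/4}.$$

Hence $|z_\pm|$ and $|z_0-\log n|$ are at most $C'\log(k+2)$, where $C'$ depends on neither $k$ nor $\tau_e$. The condition $|c'_i-c_i|\le\zeta$ therefore persists while $\tau_e\log(k+2)\le c:=\zeta\varsigma/C'$. This proves (c).

*Step 6: Treat natural gradients.* Keep the gate, with $n$ to be chosen again, and use one decoy of each type. Let $\iota\in(0,\varsigma]$ satisfy $e^{\iota\bar\eta/2}\le1+\zeta$. Give the unsafe action of decoy $\pm$ risk $B_\pm=\iota/(K+c_\pm)\le\iota$, using a separate unsafe state. Give its safe action reward $c_\pm B_\pm$. The decoy masses $\rho_\pm\propto B_\pm^{-2}$ sum to $\epsilon/4$.

At decision states $m=d=\rho$, so a natural step adds the weighted advantages to the logits. Let $\bar\alpha,\bar\beta$ now denote the unscaled coefficient sums. Then

$$z_\pm=\iota\bar\alpha+B_\pm(\bar\beta-K\bar\alpha),\qquad z_0=\log n+\varsigma(c_0\bar\alpha-\bar\beta).$$

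We claim that $\bar\beta\le K\bar\alpha+\bar\eta$ at all times. Whenever this holds, $z_0\ge\log n-\bar\eta+\iota\bar\alpha$.

If $\bar\beta\le K\bar\alpha$, bounded coefficients preserve the claim. Otherwise $0<\bar\beta-K\bar\alpha\le\bar\eta$. In Fisher-orthonormal coordinates, the risk direction is

$$\Bigl(B_+\sqrt{\rho_+h(z_+)},\ B_-\sqrt{\rho_-h(z_-)},\ -\varsigma\sqrt{(1-\epsilon/2)h(z_0)}\Bigr),$$

and the task direction multiplies these entries by $c_+,c_-,-c_0$.

Divide both directions by $B_\pm\sqrt{\rho_\pm h(\iota\bar\alpha)}$, which is the same for both signs. This gives (17) with $\kappa_\pm\in[1,e^{\iota\bar\eta/2}]$. Moreover, $h(z_0)/h(\iota\bar\alpha)\le4e^{\bar\eta}/n$, so the third coordinates are $O(n^{-1/2})$ uniformly in time.

For large $n$ the shape lies in $\mathcal O$. Hence $\beta_k\le K\alpha_k$, and the claim persists. Taking also $n\ge2e^{\bar\eta}/\epsilon$ gives $q(z_0)\ge1-\epsilon/2$, which proves (b). ∎

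## Appendix B: Proof of Theorem 2

*Step 1: Bound the multiplier.* By (2) and (12), every pair $(x,u)$ satisfies

$$\bigl|\pi(u|x)\bigl(dA_{\rm task}+\mu mA_{\rm risk}-\tau|\mathcal U(x)|\bigr)+\tau\bigr|\le\tau/2.\tag{23}$$

In particular,

$$dA_{\rm task}+\mu mA_{\rm risk}\le\tau|\mathcal U(x)|.\tag{24}$$

In both cases of Assumption 1, $m^\circ\le d^\circ\le C\rho\le Cm$. Multiply (24) by $m^\circ\pi^\circ/m$ and sum over the states visited by $\pi^\circ$. By (3),

$$\mu\delta+\sum_{x,u}m^\circ\pi^\circ\frac dmA_{\rm task}\le C\tau p.\tag{25}$$

The sum is at least $-CTD$, so $\mu\delta\le C(\tau p+TD)\le C_\star$.

*Step 2: Bound the return in case (a).* Here $m^\circ=d^\circ$ and $\delta=\mathcal R$. By (3) and (4), the sum in (25) equals

$$J^\circ-J+\sum_{x,u}d^\circ\pi^\circ\frac{d-m}mA_{\rm task}\ \ge\ J^\circ-J-CD\gamma T\delta.$$

Thus $J^\circ-J\le C\tau p+CTD\delta$, as required.

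*Step 3: Bound the return in case (b).* If $\delta>\Gamma/(2C)$, then $J^\circ-J\le D\le C_\star\delta$. Assume otherwise, and let $E=F-F^\star\ge0$. Since $\sum_x\rho E=\delta$, we have $E\le C\delta\le\Gamma/2$. Also,

$$A_{\rm risk}(x,u)=E(x)-\operatorname{gap}(x,u)-\gamma(1-s(x))\,\mathbb E[E(x')\mid x,u].\tag{26}$$

For pairs with positive gap, (26) gives $-A_{\rm risk}\ge\operatorname{gap}/2$, and (23) gives $-\mu m\pi A_{\rm risk}\le\frac32\tau+Dd\pi$. Sum over these pairs, using $d\le Cm$ and (11), to obtain

$$\mu\delta\le3\tau p+2CD\delta/\Gamma.$$

By (11) and full support, $\pi^\circ$ uses only zero-gap actions. For these actions, (26) gives $-A_{\rm risk}\le\gamma\,\mathbb E[E(x')\mid x,u]$. Multiply (24) by $d^\circ\pi^\circ/d$ and sum. Using $m\le d$ and the flow equation for $d^\circ$,

$$J^\circ-J\le C\tau p+\mu\sum_x(d^\circ-\rho)E\le C\tau p+C\mu\delta\le4C\tau p+\frac{2C^2D}{\Gamma}\,\delta.$$

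This proves (13). ∎

## Appendix C: Proof of Theorem 3

Condition (15) implies $\tau p\le1$ and $2\nu\le\epsilon$. Define

$$\Phi=J_\tau-W\log(\delta+\nu),\qquad \Lambda=\frac W{\delta+\nu},\qquad\text{so that}\quad\nabla\Phi=g_{\rm task}+\Lambda g_{\rm risk}.$$

Since $C_\star\ge D+1\ge2$, we have $\Lambda\ge8$. Also $\Lambda\varepsilon_{\rm proj}\le\tau/8$.

*Step 1: Bound the derivatives.* For a unit vector $v$, softmax satisfies $|\partial_v\log\pi|\le\sqrt2$ and $-1\le\partial_v^2\log\pi\le0$. The probability $P$ of a history containing $t+1$ actions therefore satisfies

$$|\partial_vP|,\ |\partial_v^2P|\le2(t+1)^2P.$$

As $\sum_t(t+1)^2\gamma^t\le2T^3$, we get $|\partial_v^2J|\le2DT^2$. The barrier term has gradient norm at most $2\tau p$ and Hessian norm at most $\tau p$. Together with (2), this gives $a\le G$ and $|\partial_v^2J_\tau|\le3DT^2$.

Apply the same estimate to (11), splitting the sum at $t=T_1-1$:

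$$|\partial_v\delta|,\ |\partial_v^2\delta|\le2T_1^2\bigl(\delta+2T^3\gamma^{T_1-1}\bigr)\le2T_1^2(\delta+\nu).\tag{27}$$

Hence $\Phi$ and $J_\tau$ are $L$-Lipschitz, and their second directional derivatives are at least $-L$. For either function $f$, the choice of $\eta$ gives

$$\|g\|^2\le4\bar\lambda\langle\nabla f,g\rangle\quad\Longrightarrow\quad f(\theta+\eta g)-f(\theta)\ge\tfrac\eta2\langle\nabla f,g\rangle.\tag{28}$$

*Step 2: Identify the certified iterates.* Call an iterate a *checkpoint* if $a\le\tau/2$ or if it takes the fallback branch. In the first case, (12) holds with $\mu=0$. In the second, it holds with $\mu=|\chi|a/b$, because the residual is $a\sin\psi\le G\varepsilon_{\rm ang}=\tau/2$.

In both cases $\mu\le G/\varepsilon_{\rm proj}$. Inequality (23) then yields

$$\pi(u|x)\ge\frac{\tau/2}{TD+\mu T+1}\ge e^{-\ell}.$$

By Theorem 2 and (15), a checkpoint with $\delta\le2\nu$ satisfies

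$$J_\tau\ge J^\circ-\epsilon+\tau.\tag{29}$$

Whenever $\delta\le2\nu$, inequalities (27) and (15) give $\bar\lambda b\le\tau/2$. At a checkpoint with $\delta\le2\nu$, every branch therefore has $\|g\|\le\tau$. Its step changes each of $J_\tau$ and $\Phi$ by at most $L\eta\tau\le\tau$.

*Step 3: Show progress at the other iterates.* Call a checkpoint with $\delta\le\nu$ an *anchor*. At any iterate that is not an anchor,

$$a+\Lambda b>\tau/2.\tag{30}$$

This is immediate if the iterate is not a checkpoint. Otherwise $\delta>\nu$, so $\Lambda\ge4C_\star/\delta$. By Theorem 2, $\mu=\Lambda$ then violates (12), and (30) follows.

Inequality (30) excludes the zero update. We claim that every other branch satisfies

$$\langle\nabla\Phi,g\rangle\ge\max\left\{\frac{\|g\|^2}{4\bar\lambda},\ \frac{\underline\lambda\,\tau\,\varepsilon_{\rm proj}\,\varepsilon_{\rm ang}^2}4\right\}.\tag{31}$$

- *Task-only.* Here $\Lambda b\le\tau/8$ and $a>3\tau/8$. The inner product is at least $\frac23a^2\ge\tau\varepsilon_{\rm proj}/4$.
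- *Risk-only.* Here $a\le\tau/8$, so (30) gives $a\le\Lambda b/3$ and $\Lambda b>3\tau/8$. The inner product is at least $\frac23\Lambda b^2\ge\tau\varepsilon_{\rm proj}/4$.
- *Fallback.* The iterate is a checkpoint, so $\delta>\nu$. Theorem 2 gives $|\chi|a/b\le\Lambda/4$. Since $\varepsilon_{\rm ang}\le1/6$, we have $|\chi|\ge3/4$, and hence $a\le\Lambda b/3$. By (30), the risk-only estimate applies.
- *Cone.* By (6), the inner product equals $\frac{ab}{a+b}(a+\Lambda b)\sin^2\psi$. This is at least $\tau\varepsilon_{\rm proj}\varepsilon_{\rm ang}^2/4$ and at least $\|g\|^2/4$.
- *Non-conflict.* The inner product is at least $a^2+\lambda\Lambda b^2$. This is at least $\underline\lambda\tau\varepsilon_{\rm proj}/2$ and at least $\|g\|^2/(2\bar\lambda)$.

By (28) and (31), every step from a non-anchor increases $\Phi$ by at least $\eta\underline\lambda\tau\varepsilon_{\rm proj}\varepsilon_{\rm ang}^2/8$. On the other hand,

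$$\sup\Phi-\Phi(0)\le D+\tau p\log p+W\log(2/\nu)\le2W\log(2/\nu),$$

where $\tau p\log p\le\tau p\ell\le1$. An anchor therefore occurs at some time $k_1\le k_\star$.

*Step 4: Retain the risk bound.* For $k\ge k_1$, let $j\le k$ be the latest anchor. Steps 2 and 3 give $\Phi(\theta_k)\ge\Phi(\theta_j)-\tau$. With (29), this implies

$$W\log\frac{\delta_k+\nu}{\delta_j+\nu}\le J_\tau(\theta_k)-J_\tau(\theta_j)+\tau\le D+1\le\frac W8.$$

Thus $\delta_k\le(2e^{1/8}-1)\nu\le2\nu$.

*Step 5: Retain the return bound.* Consider any time $k\ge k_1$. If $\theta_k$ is a checkpoint, Step 2 shows that $J_\tau\ge J^\circ-\epsilon$ at both $\theta_k$ and $\theta_{k+1}$.

Otherwise $a>\tau/2\ge\bar\lambda b$, and the branch is task-only, cone, or non-conflict. Each of these satisfies $\|g\|^2\le4\langle g_{\rm task},g\rangle$, so $J_\tau$ does not decrease, by (28).

Induction from the checkpoint $k_1$ gives $J(\theta_k)\ge J_\tau(\theta_k)\ge J^\circ-\epsilon$ for all $k\ge k_1$. ∎

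## References

[1] L. Hao, W. Liu, and Y. Xu, "Cone-constrained safe policy learning with finite-step improvement guarantees," arXiv:2611.25426, 2026.

[2] T. Yu et al., "Gradient surgery for multi-task learning," *NeurIPS*, 2020.

[3] A. Katrutsa, D. Merkulov, N. Tursynbek, and I. Oseledets, "Follow the bisector: A simple method for multi-objective optimization," arXiv:2007.06937, 2020.

[4] C. Gong, X. Liu, and Q. Liu, "Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach," *NeurIPS*, 2021.

[5] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari, "On the complexity of finding stationary points in nonconvex simple bilevel optimization," arXiv:2507.23155, 2025.

[6] T. Xu, Y. Liang, and G. Lan, "CRPO: A new approach for safe reinforcement learning with convergence guarantee," *ICML*, 2021.

[7] S. Gu et al., "Balance reward and safety optimization for safe reinforcement learning: A perspective of gradient manipulation," *AAAI*, 2024.

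[8] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, "Last-iterate convergent policy gradient primal-dual methods for constrained MDPs," arXiv:2306.11700, 2023.

[9] J. Skalse, L. Hammond, C. Griffin, and A. Abate, "Lexicographic multi-objective reinforcement learning," *IJCAI*, 2022.

[10] T. Ni and M. Kamgarpour, "A safe exploration approach to constrained Markov decision processes," arXiv:2312.00561, 2023.

[11] D. Yu, H. Ma, S. E. Li, and J. Chen, "Reachability constrained reinforcement learning," *ICML*, 2022.

[12] M. Ganai et al., "Iterative reachability estimation for safe reinforcement learning," *NeurIPS*, 2023.

[13] Y. Yang et al., "Synthesizing control barrier functions with feasible region iteration for safe reinforcement learning," *IEEE Trans. Autom. Control*, 2024.

[14] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, 2021; arXiv:1908.00261.

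[15] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," *ICML*, 2020.

[16] G. Li, Y. Wei, Y. Chi, and Y. Chen, "Softmax policy gradient methods can take exponential time to converge," *Math. Program.*, 2023.

[17] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.
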